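# Sharp limits on the distance contraction of the stochastic recursive gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** SARAH-I is the stochastic recursive gradient method with importance sampling, restarted from its last inner iterate. Liu, Wang and Guo proved that, for very small step sizes, each epoch contracts the mean-square distance to the solution set. We determine how far this guarantee can be improved. For smooth convex components, and within the step size range of their analysis, we find the largest contracting step size up to an absolute constant. The upper bounds need only the restricted secant inequality. The lower bounds are strongly convex examples in dimension at most two. They hold for all component Lipschitz constants and all sampling distributions with probabilities at most $1/2$, when the condition number $\kappa$ is at least $2400$. With $m$ inner steps the best contraction factor is $1-\Theta(\min\{1,m^{1/3}/\kappa\})$, and the Barzilai–Borwein variant needs $m$ of order $\kappa^3$ to be a contraction. Finally, for $n$ equally smooth components, we consider all methods that take a full gradient at the starting point and then examine $m\le n/4$ components. Their optimal factor is $(1+\Theta(\sqrt m/\kappa))^{-2}$, and SVRG attains it.

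**Keywords:** Stochastic optimization, lower bound, importance sampling, BB method, linear convergence rate

## 1 Introduction

We consider the finite-sum problem

$$\min_{w\in\mathbb R^d}\ P(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where each $f_i$ is smooth and convex. Let $W^*$ be the solution set and $\operatorname{dist}(w)$ the distance from $w$ to $W^*$.

SVRG [3] and SARAH [2] solve (1) in epochs, each consisting of one full gradient and $m$ inner steps. Their original analyses restart from a random inner iterate, although implementations normally use the last one. Tan, Ma, Dai and Qian [4] analyzed this choice for SVRG. Liu, Wang and Guo [1] did so for SARAH with importance sampling, and called the method SARAH-I. Both papers prove a guarantee of the form

$$\mathbb E[\operatorname{dist}(\tilde w_{k})^2\mid \tilde w_{k-1}]\le\sigma\operatorname{dist}(\tilde w_{k-1})^2,\qquad \sigma<1,\tag{2}$$

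for the outer iterates $\tilde w_k$. For $\mu$-strongly convex $P$, Theorem 2 of [1] gives

$$\sigma=(1-2\mu\eta)^m+\frac{\eta^{1/2}L_Q^{3/2}}{\mu}+\frac{\eta L_Q^3}{\mu^2}+\frac{\eta L_Q^2}{2\mu}.\tag{3}$$

Here $\eta\le1/L_Q$ is the step size and $L_Q$ is a Lipschitz constant adjusted for the sampling distribution $Q$. A similar bound is proved under the restricted secant inequality (RSI) [5].

For uniform sampling and condition number $\kappa$, the bound (3) is below one only when $m$ is at least of order $\kappa^3$. The corresponding requirement in [4] is $\kappa^2$. With Barzilai–Borwein (BB) step sizes [6], the requirement in [1] grows to $\kappa^5$.

Li, Ma and Giannakis [7] regarded the step size in (3) as too small. They showed that steps of order $1/L_Q$ suffice to contract the *gradient norm*, and Li, Wang and Giannakis [8] studied BB steps in this measure. These results leave open whether the restrictions are needed for (2).

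Known lower bounds [9, 10, 11, 12] concern the total number of gradient evaluations. Accelerated methods such as [13] nearly attain them. For $\kappa\ge n$ these bounds therefore cannot exclude a factor $1-\Theta(\sqrt{n/\kappa})$ in (2). We are not aware of an earlier lower bound specific to (2).

**Contributions** Let $L_i$ be the Lipschitz constant of $\nabla f_i$, and put $L=\frac1n\sum_iL_i$, $\kappa=L/\mu$ and $V_Q=\sum_iL_i^2/(n^2q_i)$. In 1) and 2) the step sizes are at most $1/L_Q$, and the lower bounds assume $\kappa\ge2400$ and $\max_iq_i\le1/2$.

1) We show that the single quantity
$$\delta=\eta LV_Q\min\{\eta m,1/\mu\}^2$$
decides whether SARAH-I satisfies (2). It does so under RSI if $\delta$ is below an absolute constant. It fails on a strongly convex problem if $\delta$ is above another absolute constant. For long epochs and uniform sampling of equally smooth components, the step size restriction in (3) is thus necessary. Shorter epochs permit larger steps, and the best factor is $1-\Theta(\min\{1,m^{1/3}/\kappa\})$.

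2) For BB step sizes and $q_i\propto L_i$, we find the sharp order of the epoch length needed for (2). It is $\kappa^3$ in the strongly convex case. We also find it for the capped rule used under RSI.

3) For equal $L_i$, $\kappa\ge2$ and $m\le n/4$, we prove that no method which takes one full gradient at its starting point and examines $m$ components has $\sigma<(1+40\sqrt m/\kappa)^{-2}$. SVRG with suitable step sizes matches this up to the constant $40$. In particular, the order $\kappa^2$ in [4] is optimal for a constant contraction in this class.

These lower bounds concern guarantees of the form (2). They do not exclude fast convergence over many epochs, during which the distance may temporarily grow.

**Organizations** Section 2 recalls SARAH-I and proves a new bound on its gradient error. Section 3 constructs the strongly convex examples, and Section 4 gives matching upper bounds under RSI. Section 5 treats BB step sizes. Section 6 studies general methods, and Section 7 concludes.

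## 2 The SARAH-I method

Fix a distribution $Q=(q_1,\dots,q_n)$ with positive entries.

**Algorithm 1** (SARAH-I [1]). For $k=1,2,\dots$:

1. Set $w_0=\tilde w_{k-1}$, $v_0=\nabla P(w_0)$ and $w_1=w_0-\eta v_0$.
2. For $t=1,\dots,m-1$, draw $i_t\sim Q$ independently and set
$$v_t=v_{t-1}+\frac{\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_{t-1})}{nq_{i_t}},\qquad w_{t+1}=w_t-\eta v_t .$$
3. Set $\tilde w_k=w_m$.

**Assumption 1** *Each $f_i$ is convex, $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$, and $W^*\ne\emptyset$.*

With $\ell_i=L_i/(nq_i)$, we have

$$L=\sum_iq_i\ell_i,\qquad V_Q=\sum_iq_i\ell_i^2,\qquad L_Q:=\max_i\ell_i .$$

Hence $L^2\le V_Q\le LL_Q$, and $\nabla P$ is $L$-Lipschitz. For equal $L_i$, the constants $L$ and $L_Q$ are those of [1].

Let $0<\mu\le L$. The function $P$ satisfies RSI with constant $\mu$ if

$$\nabla P(w)^T(w-w^{proj})\ge\mu\operatorname{dist}(w)^2\quad\text{for all }w,$$

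where $w^{proj}$ is the projection of $w$ onto $W^*$. Every $\mu$-strongly convex function has this property.

Given $(L_i),\mu,Q,\eta,m$, let $\sigma_{\rm sc}$ be the supremum of $\mathbb E[\operatorname{dist}(w_m)^2]/\operatorname{dist}(w_0)^2$ over all starting points and all $\mu$-strongly convex problems satisfying Assumption 1. Define $\sigma_{\rm rsi}$ in the same way under RSI. Then $\sigma_{\rm sc}\le\sigma_{\rm rsi}$.

Within one epoch we condition on $w_0$ and write

$$T=\eta m,\qquad H=\min\{T,1/\mu\},\qquad\delta=\eta LV_QH^2,$$

$$\Delta_t=\mathbb E[P(w_t)]-P^*,\qquad d_t=(\mathbb E[\operatorname{dist}(w_t)^2])^{1/2},\qquad e_t=v_t-\nabla P(w_t).$$

We also use $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$, $\mathcal F_t=\sigma(i_1,\dots,i_t)$ and $G(w)=w-\eta\nabla P(w)$. The first two lemmas are standard.

**Lemma 1** *Suppose that Assumption 1 holds and $\eta\le1/L$. Then $G$ is nonexpansive, and for all $w$ and all $w_*\in W^*$,*

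$$\|G(w)-w_*\|^2\le\|w-w_*\|^2-2\eta(P(w)-P^*),$$

$$\frac{\|\nabla P(w)\|^2}{2L}\le P(w)-P^*\le\frac L2\operatorname{dist}(w)^2 .$$

*Under RSI we also have $P(w)-P^*\ge\frac\mu2\operatorname{dist}(w)^2$.*

*Proof* The first claims follow from Theorem 2.1.5 of [14], which gives cocoercivity and $\nabla P(w)^T(w-w_*)\ge P(w)-P^*+\|\nabla P(w)\|^2/(2L)$. For the last claim, integrate RSI along the segment from $w^{proj}$ to $w$. All points of this segment have the same projection. ∎

**Lemma 2** (cf. [1, 2]) *Suppose that Assumption 1 holds and $\eta\le1/L_Q$. Then $(e_t)$ is a martingale with $e_0=0$ and increments*

$$\xi_t=(v_t-v_{t-1})-\mathbb E[v_t-v_{t-1}\mid\mathcal F_{t-1}].$$

*Moreover, $\mathbb E\|v_t-v_{t-1}\|^2\le\eta^2V_Q\,\mathbb E\|v_{t-1}\|^2$, and on every sample path*

$$\|v_t\|^2\le\|v_{t-1}\|^2-\|v_t-v_{t-1}\|^2.\tag{4}$$

*Proof* The conditional mean of $v_t-v_{t-1}$ is $\nabla P(w_t)-\nabla P(w_{t-1})$, which gives the first claim. The second follows from $\|v_t-v_{t-1}\|\le\eta\ell_{i_t}\|v_{t-1}\|$. Cocoercivity gives $-v_{t-1}^T(v_t-v_{t-1})\ge\|v_t-v_{t-1}\|^2/(\eta\ell_{i_t})$. Since $\eta\ell_{i_t}\le1$, this implies (4). ∎

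The usual bound on $\mathbb E\|e_t\|^2$ involves the maximum $L_Q$. The second moment $V_Q$ is familiar from nonconvex analyses with arbitrary sampling [15], where the error bound accumulates along the epoch. For convex components we can use $V_Q$ and still obtain a bound uniform in $t$.

**Lemma 3** *Suppose that Assumption 1 holds and $\eta\le1/L_Q$. Then for $0\le t<m$,*

$$\mathbb E\|e_t\|^2\le\mathcal E:=60\,\eta V_Q\Delta_0 .$$

*Proof* Put $N_t=\mathbb E\|v_t\|^2$, $\mathcal E_t=\mathbb E\|e_t\|^2$ and $\beta=6\eta V_Q\Delta_0$. Smoothness and $\eta L\le1$ give

$$\Delta_{s+1}\le\Delta_s-\tfrac\eta2N_s+\eta\sqrt{\mathcal E_sN_s}.\tag{5}$$

Let $t_1$ be the first index with $N_{t_1}\le9\beta$, or $t_1=m-1$ if there is none. We show by induction that $\mathcal E_t\le\beta$ for $t\le t_1$.

If this holds for all $s<t$, then $N_s\ge9\mathcal E_s$ for those $s$. So (5) gives $\Delta_{s+1}\le\Delta_s-\eta N_s/6$, and hence $\eta\sum_{s<t}N_s\le6\Delta_0$. By Lemma 2,

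$$\mathcal E_t\le\sum_{s=1}^t\mathbb E\|v_s-v_{s-1}\|^2\le\eta^2V_Q\sum_{s<t}N_s\le\beta .$$

For $t>t_1$, orthogonality of the increments and (4) give $\mathcal E_t\le\mathcal E_{t_1}+N_{t_1}\le10\beta$. ∎

## 3 SARAH-I for Strongly Convex Optimization

This section proves the lower bound. In our examples the iterate first crosses a region of high curvature, where it acquires a gradient error. That error is never corrected within the epoch, and it then drives the iterate through a region of curvature $\mu$.

Throughout the section we assume

$$\kappa\ge2400,\qquad\max_iq_i\le\tfrac12,\qquad\eta\le1/L_Q.\tag{6}$$

Until Theorem 1 we also assume $LT\ge4$. Put

$$J=\lceil1/(\eta L)\rceil,\qquad r=\sqrt{\eta V_Q/L}.$$

Then $1\le J\eta L\le2$, $J\le m/2$, $r\le1$ and $\sqrt\delta=rLH$.

Let $z$ be a coordinate for which $\partial_zP(w)=\mu z+\phi(w)$. Its update is $z_{t+1}=(1-\eta\mu)z_t-\eta\phi(w_t)-\eta e_t^z$, where the superscript denotes the $z$-coordinate. Unrolling gives

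$$z_m=(1-\eta\mu)^mz_0-\eta\sum_{t=0}^{m-1}(1-\eta\mu)^{m-1-t}\phi(w_t)-\sum_{s=1}^{m-1}\Omega_s\xi^z_s,\tag{7}$$

with $\Omega_s=(1-(1-\eta\mu)^{m-s})/\mu$. The coefficients of the terms $\phi(w_t)$ add up to $\Omega_0\le H$. Since $1-e^{-u/2}\ge\min\{u,1\}/3$ for $u\ge0$,

$$H/3\le\Omega_s\le H\qquad(1\le s\le J).\tag{8}$$

The choice of example depends on whether $V_Q$ comes mostly from small jumps or from rare large ones. Let $K=10^4$ and $B=\{i:\eta\ell_i>Kr\}$. Markov's inequality gives

$$\sum_{i\in B}q_i\ell_i\le\frac{\eta V_Q}{Kr}=\frac{rL}K,\qquad\sum_{i\in B}q_i\le\frac{\eta^2V_Q}{K^2r^2}\le\frac12.\tag{9}$$

We write $[x]_a^b$ for the projection of $x$ onto $[a,b]$.

**Lemma 4** *Suppose that $\sum_{i\notin B}q_i\ell_i^2\ge V_Q/2$. There is a $\mu$-strongly convex problem on $\mathbb R$, satisfying Assumption 1 and with minimizer $0$, on which the epoch started at $x_0=1$ satisfies*

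$$\mathbb E|x_m|\ge c_1\sqrt\delta-(1-\eta\mu)^m .$$

*Here $c_1>0$ is an absolute constant.*

*Proof* Let $\theta_i=0$ for $i\in B$, and let $\theta_i=(3+\varsigma_i)L_i/16$ otherwise, with signs $\varsigma_i=\pm1$. Put

$$\lambda=\frac1n\sum_i\theta_i,\qquad a_i=\frac{\eta\theta_i}{nq_i}.$$

By (9), $L/16\le\lambda\le L/4$. Also $0\le a_i\le\min\{1,Kr\}/4$, and the mean of $a_i$ under $Q$ is $\eta\lambda$.

Let $s^2$ be the variance of $a_i$ under $Q$. Its average over independent uniform signs is at least

$$\frac{\eta^2}{256}\sum_{i\notin B}q_i(1-q_i)\ell_i^2\ge\frac{\eta^2V_Q}{1024}.$$

We fix signs for which $s^2$ is at least this large. Then $\sqrt J\,s\ge r/32$.

Define the problem by

$$P'(x)=\mu x+(\lambda-\mu)[x]_0^1,\qquad f_i=(\theta_i/\lambda)P .$$

It is $\mu$-strongly convex, and $f_i$ is convex with $\theta_i$-Lipschitz derivative. Each inner step multiplies $v_{t-1}$ by a number in $[0,1]$, and $v_0=\lambda$. Thus $x_t$ is nonincreasing, and $x_t\ge1-J\eta\lambda\ge1/2$ for $t\le J$. For $1\le t\le J$ we therefore have

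$$v_t=(1-a_{i_t})v_{t-1},\qquad\xi_t=-(a_{i_t}-\eta\lambda)v_{t-1},\qquad\mathbb E[v_{t-1}]=\lambda(1-\eta\lambda)^{t-1}\ge\lambda/2 .$$

Put $D_t=\Omega_t\xi_t$, $Z_t=D_1+\dots+D_t$ and $\Sigma=\sqrt J\,s\lambda H$. Then $\Sigma\ge\sqrt\delta/512$, and (8) gives

$$\mathbb E[Z_J^2]\ge\frac{\Sigma^2}{36},\qquad\mathbb E[D_t^2\mid\mathcal F_{t-1}]\le\frac{\Sigma^2}J,\qquad|D_t|\le\frac{Kr\lambda H}4\le8K\Sigma .$$

Expand $(Z_{t-1}+D_t)^4$ and use $4|Z||D|^3\le2Z^2D^2+2D^4$. This yields

$$\mathbb E[Z_t^4]\le\mathbb E[Z_{t-1}^4]+8\,\mathbb E[Z_{t-1}^2D_t^2]+3\,\mathbb E[D_t^4].$$

Summing over $t$, we get $\mathbb E[Z_J^4]\le(8+192K^2)\Sigma^4\le(15K)^2\Sigma^4$. By Hölder's inequality,

$$\mathbb E|Z_J|\ge\frac{(\mathbb E[Z_J^2])^{3/2}}{(\mathbb E[Z_J^4])^{1/2}}\ge\frac{\Sigma}{3240K}.$$

In (7) we have $\phi\ge0$, so $\mathbb E[x_m\mid\mathcal F_J]\le(1-\eta\mu)^m-Z_J$. It follows that

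$$(Z_J)_+\le(1-\eta\mu)^m+\mathbb E[\,|x_m|\mid\mathcal F_J].$$

Since $Z_J$ has mean zero, $\mathbb E[(Z_J)_+]=\frac12\mathbb E|Z_J|$. Taking expectations finishes the proof. ∎

When rare jumps dominate, the first moment can be too small for this argument. We then send the jumps into a second coordinate whose restoring force is too weak to absorb them.

**Lemma 5** *Suppose that $\sum_{i\in B}q_i\ell_i^2\ge V_Q/2$. There is a $\mu$-strongly convex problem on $\mathbb R^2$, satisfying Assumption 1 and with minimizer $0$, on which the epoch started at $w_0=(1,0)$ satisfies $\|w_m\|_{\mathbb E}\ge2\cdot10^{-6}\sqrt\delta$.*

*Proof* Let $\lambda=L/100$, so that $\mu\le\lambda/24$. Let $b_i$ be the indicator of $i\in B$, and let $h'(u)=[u]_{-2}^2$. Define

$$f_i(x,y)=\frac{L_i}L\Big(\lambda\,h(x+b_iy)+\frac\mu2(x^2+y^2)\Big).$$

Assumption 1 holds, $P$ is $\mu$-strongly convex with minimizer $0$, and $\nabla P$ is $3\lambda$-Lipschitz. Put $p=\sum_{i\in B}q_i\ell_i/L$, which is at most $r/K$ by (9). Then

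$$\partial_yP=\mu y+\phi,\qquad\phi=\lambda p\,h'(x+y),\qquad|\phi|\le2\lambda r/K.\tag{10}$$

We have $v_0=(\lambda+\mu,\lambda p)$ and $\|v_0\|\le3\lambda$. By (4), for $t\le J$ and on every sample path,

$$\|w_t-w_0\|\le3\lambda J\eta\le0.06,\qquad\|\nabla P(w_t)-v_0\|\le0.18\lambda .$$

These iterates lie in the region where all components are quadratic. For $1\le t\le J$, the $y$-coordinate of $v_t-v_{t-1}$ is therefore

$$-\frac{\eta\ell_{i_t}}L\Big(\lambda b_{i_t}(v^x_{t-1}+v^y_{t-1})+\mu v^y_{t-1}\Big).$$

Let $\bar v=\mathbb E[v_{t-1}]=\mathbb E[\nabla P(w_{t-1})]$. The preceding bounds give $\bar v^x+\bar v^y\ge\lambda/2$ and $|\bar v^y|\le3\lambda$.

Under $Q$, the standard deviation of $\ell_i$ is at most $\sqrt{V_Q}$. By the Cauchy–Schwarz inequality and (9), the variance of $\ell_ib_i$ is at least

$$\Big(1-\sum_{i\in B}q_i\Big)\sum_{i\in B}q_i\ell_i^2\ge V_Q/4 .$$

The increment $\xi_t^y$ is linear in $v_{t-1}$, which is independent of $i_t$. By Jensen's inequality, replacing $v_{t-1}$ with $\bar v$ does not increase its second moment. Hence

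$$\|\xi_t^y\|_{\mathbb E}\ge\frac\eta L\Big(\lambda\cdot\frac\lambda2\cdot\frac{\sqrt{V_Q}}2-3\mu\lambda\sqrt{V_Q}\Big)\ge\frac{\eta\lambda\sqrt{V_Q}}{800}.$$

The increments are orthogonal and $\eta\sqrt{JV_Q}\ge r$. Together with (8), this gives $\|\sum_s\Omega_s\xi_s^y\|_{\mathbb E}\ge\lambda rH/2400$. Now (7), (10) and $y_0=0$ yield

$$\|y_m\|_{\mathbb E}\ge\lambda rH\Big(\frac1{2400}-\frac1{5000}\Big)\ge\frac{\lambda rH}{5000}=2\cdot10^{-6}\sqrt\delta .\qquad∎$$

**Theorem 1** *There is an absolute constant $c_0\in(0,1)$ such that, for all positive $L_1,\dots,L_n$, all $m\ge1$ and all $\mu,Q,\eta$ satisfying (6),*

$$\sigma_{\rm sc}\ge\max\{(1-\eta\mu)^{2m},\ c_0\delta\}.$$

*Proof* For $f_i(x)=\mu L_ix^2/(2L)$ we have $\mathbb E[x_m]=(1-\eta\mu)^mx_0$, because $\mathbb E[e_t]=0$. This proves the first bound.

If $LT<4$, then $\delta=(rLH)^2\le16$, while the first bound is at least $(1-\mu T)^2\ge1/4$. If $LT\ge4$, one of Lemmas 4 and 5 applies. Lemma 5 gives the claim directly. Lemma 4 and the first bound together give $2\sqrt{\sigma_{\rm sc}}\ge c_1\sqrt\delta$. ∎

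## 4 SARAH-I for Non-Strongly Convex Optimization

We now show that Theorem 1 is sharp even under RSI. The argument in [1] compares the gradient error with the progress made at rate $\mu$. For short epochs we compare it with the progress of the first few steps, which is proportional to $\Delta_0$, as is the bound in Lemma 3.

**Lemma 6** *Suppose that Assumption 1 holds and $\eta\le1/L_Q$. Put $S=\eta\sum_{t<m}\Delta_t$. Then*

$$d_m^2\le d_0^2-2S+T^2\mathcal E,\qquad S\ge\tfrac14\min\{T,1/L\}\,\Delta_0 .$$

*Proof* Let $w_*=w_0^{proj}$, and let $\bar w_t=G^t(w_0)$ be the gradient descent iterates. We have $w_{t+1}=G(w_t)-\eta e_t$, and $G$ is nonexpansive. So Lemma 3 gives $\|w_t-\bar w_t\|_{\mathbb E}\le\eta t\sqrt{\mathcal E}$. Since $e_t$ has mean zero and $\bar w_t$ is deterministic,

$$\big|\mathbb E[e_t^T(G(w_t)-w_*)]\big|=\big|\mathbb E[e_t^T(G(w_t)-G(\bar w_t))]\big|\le\eta t\,\mathcal E .$$

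By Lemma 1,

$$\mathbb E\|w_{t+1}-w_*\|^2\le\mathbb E\|w_t-w_*\|^2-2\eta\Delta_t+(2t+1)\eta^2\mathcal E .$$

Summing over $t$ proves the first claim.

Next, (4) gives $\|w_t-w_0\|\le\eta t\|\nabla P(w_0)\|$. By convexity and Lemma 1,

$$\Delta_t\ge\Delta_0-\eta t\|\nabla P(w_0)\|^2\ge(1-2L\eta t)\Delta_0 .$$

Therefore $S\ge\Delta_0\int_0^T(1-2Lu)_+\,du\ge\frac14\min\{T,1/L\}\Delta_0$. ∎

**Theorem 2** *For all $Q$, $m$ and $\eta\le1/L_Q$,*

$$\sqrt{\sigma_{\rm rsi}}\le(1-\eta\mu)^{m/2}+11\sqrt\delta.\tag{11}$$

*If in addition $\delta\le10^{-5}$, then $\sigma_{\rm rsi}\le1-\frac14\min\{1,\mu T\}$.*

*Proof* As in Lemma 9 of [1], Lemma 1 and Minkowski's inequality give

$$d_{t+1}\le(1-\eta\mu)^{1/2}d_t+\eta\sqrt{\mathcal E}.\tag{12}$$

We have $\eta\sum_{j<m}(1-\eta\mu)^{j/2}\le2H$. Also $\mathcal EH^2\le30\,\delta d_0^2$, since $\Delta_0\le Ld_0^2/2$. This proves (11).

Now let $\delta\le10^{-5}$. If $\mu T\ge1$, then (11) gives $\sigma_{\rm rsi}\le(e^{-1/2}+0.04)^2\le3/4$.

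Suppose that $\mu T<1$, so that $\delta=\eta LV_QT^2$. Since $\eta V_Q\le L$, we have $\eta V_QT\le\sqrt\delta$. Consequently

$$T^2\mathcal E\le60\min\{\sqrt\delta\,T,\ \delta/L\}\,\Delta_0\le\tfrac14\min\{T,1/L\}\Delta_0\le S .$$

Lemma 6 now gives $d_m^2\le d_0^2-S$.

If $d_m^2\le\frac34d_0^2$, we are done. Otherwise, (12) gives $d_t\ge d_m-\sqrt{30\delta}\,d_0\ge d_0/\sqrt2$ for all $t\le m$. Then $S\ge\frac{\eta\mu}2\sum_{t<m}d_t^2\ge\mu Td_0^2/4$, which completes the proof. ∎

Theorems 1 and 2 determine the best constant step size.

**Corollary 1** *Let $\kappa\ge2400$ and $\max_iq_i\le1/2$. For both $\sigma=\sigma_{\rm sc}$ and $\sigma=\sigma_{\rm rsi}$,*

$$\sup_{0<\eta\le1/L_Q}(1-\sigma)=\Theta\Big(\min\Big\{1,\ \frac{\mu m}{L_Q},\ \mu\Big(\frac m{LV_Q}\Big)^{1/3}\Big\}\Big),$$

*with absolute implied constants. The minimum is largest for $q_i\propto L_i$, where it equals $\min\{1,m^{1/3}/\kappa\}$.*

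*Proof* Write the minimum as $\mu T_*$. The step size $\eta=T_*/(50m)$ gives $\delta\le50^{-3}$. By Theorem 2, $1-\sigma\ge\mu T_*/200$.

Conversely, suppose that $\sigma<1$. Theorem 1 gives $H^3LV_Q/m\le\delta<1/c_0$. Also $H\le\min\{1/\mu,m/L_Q\}$, so $H\le c_0^{-1/3}T_*$. The first bound of Theorem 1 gives $1-\sigma\le\min\{1,2\mu T\}\le2\mu H$.

Finally, $L_Q\ge L$ and $V_Q\ge L^2$, with equality for $q_i\propto L_i$. ∎

The bound (3) never favors importance sampling, because it is stated with a common Lipschitz constant. Corollary 1 gives the actual effect. For $q_i\propto L_i^\alpha$,

$$V_Q=\Big(\frac1n\sum_iL_i^{2-\alpha}\Big)\Big(\frac1n\sum_iL_i^\alpha\Big).$$

This is log-convex in $\alpha$ and symmetric about $\alpha=1$, so it is nonincreasing on $[0,1]$. The constant $L_Q$ is nonincreasing there as well. Up to the regularization term, the experiments of [1] use $\alpha=1/2$, which lies between uniform sampling and the optimal choice.

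Iterating (2) reduces the mean-square distance by a factor $\varepsilon\le1/2$ in $\mathcal O(\mathcal W\log(1/\varepsilon))$ gradient evaluations, where $\mathcal W=(n+2m)/(1-\sigma)$. We call $\mathcal W$ the *work factor* of the guarantee.

**Corollary 2** *With $q_i\propto L_i$, SARAH-I attains $\mathcal W=\mathcal O(n+n^{2/3}\kappa)$ under Assumption 1 and RSI. No choice of $m$, $Q$ and $\eta$ satisfying (6) has a work factor of smaller order, even for strongly convex problems.*

*Proof* For the upper bound take $m=n$ and the step size in the proof of Corollary 1. That part of the proof uses only Theorem 2. For the lower bound, use Corollary 1 and $n+2m\ge\max\{n,n^{2/3}m^{1/3}\}$. ∎

## 5 The SARAH-I Method with Barzilai–Borwein Step Sizes

Let $s$ and $y$ be the differences between the two most recent outer iterates and between their full gradients. For $k\ge2$, SARAH-I-BB [1] uses

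$$\eta_k=\frac1m\min\Big\{\tau\frac{s^Ts}{s^Ty}+(1-\tau)\frac{s^Ty}{y^Ty},\ \frac1\rho\Big\},$$

with $\tau\in[0,1]$ and $0<\rho\le L$. When $y=0$ we take the second entry of the minimum.

For $\mu$-strongly convex $P$, both quotients are at most $1/\mu$. The choice $\rho=\mu$ is then the uncapped rule of [1]. In this section $q_i\propto L_i$, which includes uniform sampling of equally smooth components. Put

$$m_*=\frac{L^3}{\rho\max\{\rho,\mu\}^2}.$$

**Theorem 3** *(a) Suppose that Assumption 1 and RSI hold. If $m\ge10^5m_*$ and $1/(mL)\le\eta_1\le1/(m\rho)$, then*

$$\mathbb E[\operatorname{dist}(\tilde w_k)^2]\le\Big(1-\frac1{4\kappa}\Big)^k\operatorname{dist}(\tilde w_0)^2 .$$

*(b) Let $\kappa\ge2400$, $\max_iq_i\le1/2$, $\rho\le L/4$, $m\ge L/\rho$ and $0<\eta_1\le1/(mL)$. There are a problem on $\mathbb R$ satisfying Assumption 1 and RSI, and a starting point outside $W^*$, such that for every $\tau\in[0,1]$,*

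$$\mathbb E[\operatorname{dist}(\tilde w_2)]\ge\tfrac12\big(c_1\sqrt{m_*/m}-1\big)\operatorname{dist}(\tilde w_0).$$

*The problem is $\mu$-strongly convex if $\rho\ge\mu$.*

*Proof* (a) Both quotients are at least $1/L$, by smoothness and cocoercivity. So every epoch has $1/L\le T\le1/\rho$, and hence $\delta\le m_*/m$. Also $\eta_k\le1/L=1/L_Q$, because $m_*\ge L/\rho$. Apply Theorem 2 to each epoch, conditionally on the past.

(b) Take $\eta=1/(m\rho)$. Then (6) holds, $LT\ge4$ and $\delta=m_*/m$. Since $\eta\ell_i=r^2\le r$, the set $B$ is empty and Lemma 4 applies.

The epoch in that lemma never moves to the right of $1$, so we may redefine the components there. Keeping $f_i'$ continuous, set

$$f_i''=\rho L_i/L\ \text{ on }(1,2),\qquad f_i''=\mu L_i/L\ \text{ on }(2,\infty).$$

Assumption 1 still holds. Since $P'(1)=\lambda\ge2\mu$, we have $xP'(x)\ge\mu x^2$ for all $x$, which is RSI. If $\rho\ge\mu$, then $P''\ge\mu$ almost everywhere.

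On $[1,2]$ every $f_i/(nq_i)$ has curvature $\rho$, so SARAH-I coincides with gradient descent there. On this interval $0<P'\le\lambda+\rho\le L/2$. Thus $m$ steps of size $\eta_1$ from the point $2$ end above $1$, while $m$ steps from the point $1$ end below $1$. By continuity there is $\tilde w_0\in(1,2)$ for which the first epoch ends exactly at $\tilde w_1=1$.

Both BB quotients then equal $1/\rho$, so $\eta_2=\eta$. The second epoch is the one in Lemma 4, and the claim follows from $\tilde w_0<2$. ∎

For the uncapped rule, $m_*=\kappa^3$. Theorem 4 of [1] asks for $m$ of order $\kappa^5$ to obtain a factor $1-\Theta(1/\kappa)$ per epoch. Part (a) lowers this to order $\kappa^3$. Part (b) shows that the conclusion is false for $\kappa\le m\le c_1^2\kappa^3/9$.

## 6 General Methods with One Full Gradient per Epoch

We finally ask how much can be gained by changing the method. In this section all $L_i$ equal $L$.

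A *one-snapshot method* is given $n,L,\mu,w_0$ and all the values $f_i(w_0)$ and $\nabla f_i(w_0)$. It then chooses at most $m$ indices, adaptively and possibly at random, and receives the entire function $f_i$ for each of them. Finally it returns a point $\hat w$. This covers an epoch of SVRG or SARAH with any step sizes, sampling, averaging or momentum inside the epoch. It also allows proximal steps and Hessians of the sampled components.

### 6.1 Lower Bound

The proof uses two sums that differ in a small fraction of their components, a device also used by Arjevani [16]. We combine it with the change of measure behind the constrained risk inequality of Brown and Low [17]. The two minimizers lie at different distances from $w_0$, and a method that is safe for the near one cannot move far toward the other.

**Theorem 4** *Let $\kappa\ge2$ and $1\le m\le n/4$. Suppose that a one-snapshot method satisfies*

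$$\mathbb E|\hat w-w_*|^2\le\sigma|w_0-w_*|^2$$

*on all problems on $\mathbb R$ whose components are $\mu$-strongly convex with $L$-Lipschitz derivatives. Then*

$$\sigma\ge\Big(1+\frac{40\sqrt m}\kappa\Big)^{-2}.$$

*Proof* Put $k=\lceil n/2\rceil$ and $D=\lceil n/(4\sqrt m)\rceil$. Then $D\le n/(2\sqrt m)$, and in particular $D\le k$. For $I\subset\{1,\dots,n\}$ define $f_i(0)=0$ and

$$f_i'(x)=\mu(x-1)+(L-\mu)\Big(\mathbf 1_{i\in I}\,[x]_0^1-\frac kn\Big).$$

Take $w_0=0$. The information given at $w_0$ does not depend on $I$.

Under $\mathbb P_0$, let $I$ be a uniformly random set of size $k$. The minimizer is then $1$. Under $\mathbb P_1$, let $I$ be a uniformly random set of size $k-D$. The minimizer is then $R=1+(\kappa-1)D/n$, and

$$R-1\ge\frac{\kappa}{8\sqrt m}.$$

We may assume that the method examines exactly $m$ distinct indices. Each answer reveals only whether the index belongs to $I$. Condition on the method's internal randomness and on $t<m$ answers, $j$ of which were positive. The next answer is positive with probability $p=(k-j)/(n-t)$ under $\mathbb P_0$. If the history is possible under $\mathbb P_1$, the corresponding probability is $p'=p-D/(n-t)$.

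Since $t\le n/4-1$, we have $1/4\le p\le3/4$ and $(p-p')^2\le4/(9m)$. Each answer therefore multiplies the second moment of the likelihood ratio, under $\mathbb P_0$, by at most

$$1+\frac{(p-p')^2}{p(1-p)}\le1+\frac{64}{27m}.$$

The likelihood ratio $\Lambda$ of the whole transcript thus satisfies $\mathbb E_0[\Lambda^2]\le e^{64/27}<16$. By the Cauchy–Schwarz inequality and the guarantee under $\mathbb P_0$,

$$\mathbb E_1|\hat w-1|=\mathbb E_0[\Lambda|\hat w-1|]\le4\sqrt\sigma .$$

The guarantee under $\mathbb P_1$ gives $\mathbb E_1|\hat w-R|\le\sqrt\sigma R$. Adding the two inequalities, we obtain $R-1\le\sqrt\sigma(R+4)$. Hence

$$\sqrt\sigma\ge\Big(1+\frac5{R-1}\Big)^{-1}\ge\Big(1+\frac{40\sqrt m}\kappa\Big)^{-1}.\qquad∎$$

### 6.2 Matching Upper Bound

An epoch of last-iterate SVRG with uniform sampling is

$$w_{t+1}=w_t-\eta_t\big(\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_0)+\nabla P(w_0)\big),\qquad t=0,\dots,m-1 .$$

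**Theorem 5** *Suppose that Assumption 1 holds with $L_i=L$ and that $P$ satisfies RSI. Let $\eta_t=1/(10L\sqrt m)$ if $m\le100\kappa^2$, and let $\eta_t=8/(66L+3\mu t)$ otherwise. Then SVRG satisfies*

$$d_m^2\le\Big(1+\frac{\sqrt m}{80\kappa}\Big)^{-2}d_0^2 .$$

*Proof* The search direction is conditionally unbiased. Its conditional variance is at most $4L(P(w_t)-P^*+P(w_0)-P^*)$, by the standard bound of [3, 18]. In both cases $\eta_t\le1/(8L)$, so Lemma 1 gives

$$d_{t+1}^2\le d_t^2-\tfrac32\eta_t\Delta_t+4L\eta_t^2\Delta_0.\tag{13}$$

First let $m\le100\kappa^2$, and write $\eta$ for the constant step size. Convexity and unbiasedness give

$$\Delta_{t+1}\ge\Delta_t-\eta\,\mathbb E\|\nabla P(w_t)\|^2\ge(1-2\eta L)\Delta_t .$$

Therefore

$$S=\eta\sum_{t<m}\Delta_t\ge\frac{1-e^{-1/5}}{2L}\,\Delta_0\ge\frac{0.09\,\Delta_0}L .$$

The last terms in (13) add up to $0.04\Delta_0/L$, which is at most $S/2$ and at most $0.02d_0^2$. Hence $d_m^2\le d_0^2-S$, and $d_m^2\le d_t^2+0.02d_0^2$ for all $t\le m$.

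As in Theorem 2, either $d_m^2\le\frac34d_0^2$, or all $d_t^2\ge d_0^2/2$ and $S\ge\eta m\mu d_0^2/4$. In both cases $d_m^2\le(1-\sqrt m/(40\kappa))d_0^2$, which implies the claim.

Now let $m>100\kappa^2$, and put $u=t+22\kappa$, so that $\eta_t=8/(3\mu u)$. By Lemma 1, (13) implies

$$d_{t+1}^2\le\Big(1-\frac2u\Big)d_t^2+\frac{22\kappa^2}{u^2}d_0^2 .$$

Since $(u-1)/u^2\le1/(u+1)$, induction gives $d_t^2\le22\kappa^2d_0^2/(t+22\kappa)$. Thus $d_m^2\le22\kappa^2d_0^2/m$, which implies the claim when $\sqrt m>10\kappa$. ∎

**Corollary 3** *Let $\kappa\ge2$ and $n\ge4$. Among one-snapshot methods with $1\le m\le n/4$, the least work factor is $\Theta(n+\sqrt n\,\kappa)$. This holds both under strong convexity and under RSI.*

*Proof* By Theorems 4 and 5, the largest value of $1-\sigma$ is $\Theta(\min\{1,\sqrt m/\kappa\})$. Since $n\le n+2m\le3n/2$, the choice $m=\lfloor n/4\rfloor$ is optimal up to a constant. ∎

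For the guarantee (2), SVRG therefore has the factor $n^{1/2}$ and SARAH-I the factor $n^{2/3}$. This reverses their order in the standard nonconvex bounds, where SVRG has $n^{2/3}$ [19] and recursive estimators have $n^{1/2}$ [20].

## 7 Conclusion

Under the conditions (6), we determined up to absolute constants when an epoch of SARAH-I contracts the distance to the solution set. The sampling distribution enters the threshold through the second moment $V_Q$, and strong convexity gives no advantage over RSI. With optimal sampling, a constant contraction requires of order $\kappa^3$ inner steps, and the same order is sharp for the BB variant to be a contraction. For equally smooth components and $m\le n/4$, the best one-snapshot method needs of order $\kappa^2$ samples for a constant contraction. We have not treated SARAH-I with step sizes above $1/L_Q$, or general methods that examine more than a quarter of the components. The numerical constants were not optimized.
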